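# SHARP ACCURACY LIMITS FOR TIME-INVARIANT SIGMA-DELTA QUANTIZATION OF FINITE FRAMES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sigma-Delta (ΣΔ) quantization with a fixed alphabet is exponentially accurate for bandlimited functions. For frames of size $N$ in a fixed dimension, the best bounds obtained with Sobolev duals are only $e^{-c\sqrt N}$. We show that time invariance and robustness to noise force this square root. For every time-invariant feedback filter obeying the standard $\ell^1$ stability condition, every frame of vectors of norm at most one, and every dual frame $F$, the worst quantization error over bounded inputs is at least $c\exp(-CN\|F\|_{op})$. Duals with the optimal noise gain $\|F\|_{op}=\mathcal O(N^{-1/2})$ therefore cannot beat $e^{-C\sqrt N}$. If the comparator is imprecise, neither can nonlinear decoders with that noise gain. We construct one-bit schemes and duals of optimal noise gain that attain $e^{-c\sqrt N}$ on every piecewise continuous frame path.

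If the quantizer is not reset before each block, the worst error is at least $\exp(-(1+o(1))\sqrt{2N\log L})$ for every $L$-level quantizer and every dual. On analytic paths this constant is asymptotically sharp for large $L$. In the same setting, one scheme independent of $N$ can attain $\mathcal O(e^{-\Phi(N)})$, for nondecreasing $\Phi$, if and only if $\sum\Phi(N)^2/N^2<\infty$. For bandlimited functions and a fixed low-pass kernel, one scheme independent of the oversampling ratio $\lambda$ can attain steady-state error $\mathcal O(e^{-\phi(\lambda)})$, for nondecreasing $\phi$, if and only if $\int^\infty\phi(\lambda)\lambda^{-2}d\lambda<\infty$.

## 1. Introduction

An oversampled analog-to-digital converter uses redundancy for two purposes. Many coarse measurements are combined into a few accurate numbers, and noise in the measurements is averaged out. ΣΔ quantization serves both purposes with a circuit that applies the same feedback rule at every step. It is natural to ask how much accuracy such a circuit can deliver.

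For bandlimited functions, Daubechies and DeVore [7] constructed stable one-bit schemes of every order $r$, with error $\mathcal O(\lambda^{-r})$ at oversampling ratio $\lambda$. Güntürk [11] obtained error $e^{-c\lambda}$ by choosing a different feedback filter for each $\lambda$, and the constant was improved in [8]. Entropy considerations exclude anything faster than exponential decay, see [11, 15].

The study of ΣΔ quantization for finite frames began in [1]. Blum, Lammers, Powell and Yılmaz [2] introduced Sobolev duals and proved that any stable $r$th order scheme achieves error $\mathcal O(N^{-r})$ on frames sampled from a piecewise smooth path. Letting the order grow with $N$ gives error $e^{-c\sqrt N}$ in fixed dimension for harmonic and Sobolev self-dual frames [13], and for sub-Gaussian frames [14]. This falls far short of the entropy bound $L^{-N/d}$ for $L$ levels in $\mathbb R^d$. A second approach, the beta duals of Chou and Güntürk [5], does reach exponential accuracy. It restarts the quantizer on blocks of coefficients and uses weights that decay geometrically along each block. Only a few coefficients per block then carry appreciable weight, so noise is not averaged over the block. Both approaches are surveyed in [6].

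Is the square root a defect of the known constructions? Two facts from [11] suggest that it is not: the stability constants of one-bit $r$th order schemes grow at least like $(cr)^r$, and the admissible filters have length at least $cr^2$. These facts limit one method of estimating the error. They give no lower bound for arbitrary filters and duals.

**Overview.** The main result, Theorem 5.2, is a lower bound for all time-invariant filters satisfying the usual $\ell^1$ stability condition. With the zero initial state used in [2, 13, 14], it says that
$$\log\frac1{\text{error}}\ \le\ C\,N\,\|F\|_{op}+C.$$
Here $F$ is any dual of any frame of vectors of norm at most one, and the error is the worst quantization error over bounded inputs. When the comparator is imprecise, the same bound holds for nonlinear decoders, with their noise gain in place of $\|F\|_{op}$. Theorem 5.1 attains the bound, up to the constant, with $\|F\|_{op}=\mathcal O(N^{-1/2})$ on every frame path. Proposition 5.4 attains it on the constant frame for every noise gain between $N^{-1/2}$ and $1$. Root-exponential accuracy is thus optimal among such schemes if noise is to be averaged as well as it is by Sobolev duals.

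We then consider a quantizer that runs continuously, as it does for bandlimited functions, so that a block of coefficients may begin at any time. For linear reconstruction, no hypothesis on the quantizer or on the size of the dual is then needed. Theorem 6.2 gives the lower bound $\exp(-(1+o(1))\sqrt{2N\log L})$. On analytic paths, Theorem 5.1 matches it with $\log L$ replaced by $\log L-\log\log L-6$. We do not determine the best constant for a fixed small alphabet. Theorem 6.3 shows that one constant input already forces root-exponential error for every stable ΣΔ scheme with an equally spaced alphabet, whatever its order and rule.

Finally, the theorem in [2] concerns one scheme that serves every $N$. Theorem 7.1 characterizes the monotone rates that one continuously running scheme can attain. Theorem 7.2 does the same for bandlimited functions. For example, a single one-bit scheme has error $\mathcal O(e^{-\lambda/\log^2\lambda})$ at all oversampling ratios, and no single quantizer has error $\mathcal O(e^{-c\lambda/\log\lambda})$. The closest earlier construction is in [12], where a fixed scheme makes the generating function of the error decay like $e^{-c/|1-z|}$ as $z\to1$ nontangentially. Low-pass reconstruction requires decay along the unit circle, which is what we obtain.

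Section 2 fixes notation for frames, and Section 3 describes the quantizers. Section 4 constructs the filters and dual frames. Section 5 proves the main result. Section 6 treats quantizers that are not reset, and Section 7 treats schemes independent of the redundancy. The Appendix proves two inequalities for polynomials.

## 2. Finite frames and frame paths

We identify a frame $\{e_n\}_{n=1}^N$ for $\mathbb R^d$ with the $d\times N$ matrix $E$ of rank $d$ having these columns. **Throughout, $\|e_n\|\le1$ for all $n$.** A *dual frame* is a $d\times N$ matrix $F$, with columns $f_n$, such that $FE^*=I_d$. Unmarked norms are Euclidean, and logarithms are natural.

Noise $\zeta$ in the coefficients changes the reconstruction by at most $\|F\|_{op}\|\zeta\|$, so we call $\|F\|_{op}$ the *noise gain*. If $x_0$ is a unit vector, then $E^*x_0\in[-1,1]^N$ and $\langle F^*x_0,E^*x_0\rangle=1$. Hence
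$$\|F\|_{op}\ge\|F^*x_0\|\ge N^{-1/2}.\tag{2.1}$$

**Definition 2.1.** A *frame path* is a map $E:[0,1]\to\mathbb R^d$ with $\|E(t)\|\le1$ that has finitely many discontinuities and whose components are linearly independent in $L^2[0,1]$. We write $E_N$ for the matrix with columns $E(n/N)$, $1\le n\le N$. Let $\gamma(E)$ be the supremum of those $\gamma\in(0,1)$ for which the components are linearly independent in $L^2[\gamma/2,1-\gamma/2]$.

The Gram matrix depends continuously on $\gamma$, so $\gamma(E)>0$. By convergence of Riemann sums, $E_N$ is a frame for large $N$. Up to scaling, the definition includes the piecewise-$C^1$ paths of [2], with independence understood in $L^2$. For those paths the estimates of [2] show that Sobolev duals of a fixed order have noise gain $\mathcal O(N^{-1/2})$, which is the best order allowed by (2.1).

**Example 2.2.** Every real analytic frame path has $\gamma(E)=1$. This covers the roots-of-unity path $[\cos2\pi t,\sin2\pi t]^*$ and the harmonic paths.

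**Example 2.3.** The repetition path equals the $j$th standard basis vector on the $j$th of $d$ equal subintervals of $[0,1]$. It has $\gamma(E)=\min(1,2/d)$.

## 3. Time-invariant Sigma-Delta quantization

Fix an integer $L\ge2$ and an input bound $0<\mu<1$. Let $\mathcal A_L=\{-L+1,-L+3,\dots,L-1\}$, and let $Q$ round to a nearest element of $\mathcal A_L$. The case $L=2$ is one-bit quantization. A *quantizer* is any map $y\mapsto q$ from $[-\mu,\mu]^{\mathbb N}$ to $\mathcal A_L^{\mathbb N}$.

**Definition 3.1.** A real sequence $h=(h_j)_{j\ge0}$ is an *admissible filter* if $h_0=1$ and $\sum_{j\ge1}|h_j|\le L-\mu$. The associated ΣΔ scheme is
$$v_n=y_n-\sum_{j\ge1}h_ju_{n-j},\qquad q_n=Q(v_n),\qquad u_n=v_n-q_n,\tag{3.1}$$
where $u_n=0$ for $n\le0$.

By induction $|v_n|\le L$ and $|u_n|\le1$, and $y-q=h*u$. We write $H(z)=\sum h_jz^j$, and $\mathsf H=(h_{i-j})$ for the lower triangular $N\times N$ Toeplitz matrix of $h$. The scheme has order $r$ when $H(z)/(1-z)^r$ has summable coefficients. The coarse schemes of [8, 11, 13, 14] are of the form (3.1), and so is a single beta encoder.

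As in [7], the comparator has *imprecision $\nu$* if the middle step of (3.1) is replaced by $q_n=Q(v_n+\tau_n)$ with unknown $|\tau_n|\le\nu$. Suppose $h$ is admissible for some $\mu'>\mu$ and $\nu\le(\mu'-\mu)/L$. Then the same induction gives $|v_n|\le L$ and $|u_n|\le1+\nu$. With this slack, our upper bounds persist for imprecise comparators.

For a quantizer and a $d\times N$ matrix $F$, define
$$\mathcal E_m(F)=\sup_{\|y\|_\infty\le\mu}\Big\|\sum_{n=1}^N(y_{m+n}-q_{m+n})f_n\Big\|,\qquad \mathcal E_*(F)=\sup_{m\ge0}\mathcal E_m(F).$$
Thus $\mathcal E_0$ is the error when the quantizer is reset before the block, and $\mathcal E_*$ is the error when it runs freely. The estimates in [2, 13, 14] use only the boundedness of the input, so they are bounds on $\mathcal E_0$. If the block contains $E^*x+\zeta$ and $F$ is dual to $E$, then the reconstruction $\tilde x=\sum q_{m+n}f_n$ satisfies
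$$\|x-\tilde x\|\le\mathcal E_m(F)+\|F\|_{op}\|\zeta\|.\tag{3.2}$$

On the unit circle $\mathbb T$, means and $L^2$ norms are taken with respect to normalized arc length. Let $\|\varphi\|_A$ be the sum of the absolute values of the Fourier coefficients of $\varphi$. For Lipschitz $\varphi$, the Cauchy–Schwarz inequality gives
$$\|\varphi\|_A\le|\operatorname{mean}\varphi|+2\|\varphi'\|_{L^2}.\tag{3.3}$$
We regard $w\in\mathbb R^N$ as a $1\times N$ matrix and put $P_w(z)=\sum_nw_nz^{N-n}$. For the scheme (3.1), the identity $y-q=h*u$ gives
$$\mathcal E_*(w)\le\|P_wH\|_A.\tag{3.4}$$

## 4. Filters and dual frames

In the linearized theory of noise shaping, the attainable spectra are limited by a logarithmic integral [10]. We show that every monotone profile with a small enough logarithmic integral is attained by an admissible filter, even with one bit. The first lemma produces admissibility from boundedness on a domain slightly larger than the disc.

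**Lemma 4.1.** *Let $0<\theta\le1$. Let $K$ be analytic on $\operatorname{Re}s>-\theta$ and real for real $s$, with $K(1)=1$ and $|K|\le M$. For $0\le\rho<1$ put*
$$H(z)=\frac{(1-z)^2}{1-\rho z}\,K(s),\qquad s=\frac{1+z}{1-z}.$$
*Then $H$ has real coefficients, $h_0=1$, and $H'$ is bounded on the unit disc. Moreover:*

(i) *If $\rho=0$, then $\sum_{j\ge1}|h_j|\le12M/\theta$.*

(ii) *There are $\rho<1$ and $M_0>1$, depending only on $\mu$, such that $\sum_{j\ge1}|h_j|\le2-\mu$ whenever $\theta=1/2$ and $M\le M_0$.*

*Proof.* The disc corresponds to $\operatorname{Re}s>0$, where Cauchy's estimate gives $|K'|\le M/\theta$. Since $ds/dz=2/(1-z)^2$,
$$\frac d{dz}\big[(1-z)^2K(s)\big]=-2(1-z)K(s)+2K'(s).\tag{4.1}$$
This has modulus at most $6M/\theta$. Hence $H'$ is bounded, and (3.3) gives (i).

For (ii), let $1-\rho=(1-\mu)/4$ and write
$$H=\frac{(1-z)^2}{1-\rho z}+\frac J{1-\rho z},\qquad J=(1-z)^2(K(s)-1).$$
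The nonconstant coefficients of the first term have absolute sum $3-2\rho=1+(1-\mu)/2$. Since $J(0)=0$, the second term has $A$-norm at most $2\|J'\|_{L^2}/(1-\rho)$. It remains to show that $\|J'\|_{L^2}\to0$ along any sequence of functions $K$ with $M\to1$. By Montel's theorem and the maximum principle, such a sequence tends to $1$ locally uniformly on $\operatorname{Re}s>-1/2$. By (4.1), applied to $K-1$, we have $J'\to0$ boundedly on $\mathbb T\setminus\{1\}$. Dominated convergence finishes the proof. □

For the rest of the paper put
$$a=a(L,\mu)=\max\{\tfrac13\log M_0,\ \log L-\log\log L-6\}>0.$$

**Theorem 4.2.** *Let $W\ge0$ be even on $[-\pi,\pi]$ and nonincreasing in $|\omega|$, with $\operatorname{mean}W\le a$. There is an admissible filter with $H'$ bounded on the disc and*
$$|H(e^{i\omega})|+|H'(e^{i\omega})|\le C\,(1+W(\omega))\,e^{-W(\omega)},\qquad 0<|\omega|\le\pi,\tag{4.2}$$
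*where $C$ depends only on $L$ and $\mu$.*

*Proof.* The point $z=e^{i\omega}$ corresponds to $s=it$ with $t=\cot(\omega/2)$. Put $w(t)=W(\omega)$ and
$$U(s)=\frac1\pi\int_{\mathbb R}\frac{\operatorname{Re}s}{|s-it|^2}\,w(t)\,dt,\qquad\operatorname{Re}s>0.$$
Then $U(1)=\operatorname{mean}W\le a$, and $U(\sigma)\le\sigma a$ for real $\sigma\ge1$. Let $\Psi$ be analytic with real part $U$, and real on the real axis. Differentiating the Poisson formula gives $|\Psi'(s)|\le U(s)/\operatorname{Re}s$.

For $0<\kappa\le1$ define
$$K(s)=\exp\big(\Psi(1+2\kappa)-\Psi((1+\kappa)s+\kappa)\big).$$
Lemma 4.1 applies with $\theta=\kappa/2$ and $M=e^{(1+2\kappa)a}$. If $a=\frac13\log M_0$, take $\kappa=1$ and use part (ii). Otherwise $L\ge3$, and we take $\kappa=1/\log L$ and use part (i). This gives
$$\sum_{j\ge1}|h_j|\le24e^{a+2}\log L=24e^{-4}L\le L-1.$$
In both cases the filter is admissible.

Let $0<\omega\le\pi$, $t=\cot(\omega/2)$, and $s_*=\kappa+i(1+\kappa)t$. On $[t,\infty)$ we have $w\ge W(\omega)$. The Poisson kernel at $s_*$ gives this half-line the mass $\frac12+\frac1\pi\arctan t=1-\frac\omega{2\pi}$. Monotonicity gives $\omega W(\omega)\le\pi a$, so
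$$U(s_*)\ge W(\omega)-a/2.$$
Also $|K(it)|\le Me^{-U(s_*)}$ and $|K'(it)|\le(2M/\kappa)U(s_*)e^{-U(s_*)}$. Since $(1+x)e^{-x}$ decreases on $[0,\infty)$, (4.2) follows from (4.1). Negative $\omega$ are handled by symmetry. □

The dual frames are built from the Dolph–Chebyshev window [9]. Let $T_n$ be the Chebyshev polynomial of degree $n\ge1$. For $0<b\le1$ define
$$P_{n,b}(e^{i\omega})=\sum_{j=0}^np_je^{ij\omega}=e^{in\omega/2}\,\frac{T_n(\cosh b\,\cos(\omega/2))}{\cosh nb},\qquad V_b(\omega)=\sqrt{(b^2-\omega^2/4)_+}.$$
Note that $\operatorname{mean}V_b=b^2/2$. The following properties of the window are standard, and we include the short proof.

**Lemma 4.3.** *The $p_j$ form a probability distribution, symmetric about $n/2$, with variance at most $\frac n4\coth b$. For $|\omega|\le\pi$ and an absolute constant $C$,*
$$|P_{n,b}(e^{i\omega})|+|P_{n,b}'(e^{i\omega})|\le Cn^2e^{n(V_b(\omega)-b)}.\tag{4.3}$$

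*Proof.* The matrix
$$X=\begin{pmatrix}e^{i\omega/2}&0\\0&e^{-i\omega/2}\end{pmatrix}\begin{pmatrix}\cosh b&\sinh b\\\sinh b&\cosh b\end{pmatrix}$$
has determinant $1$, so $\operatorname{tr}X^n=2T_n(\cosh b\cos(\omega/2))$. Expanding the trace shows that $p_j\ge0$. The sum is $P_{n,b}(1)=1$, and symmetry follows from evenness in $\omega$. Differentiating twice at $\omega=0$ gives the variance $\frac n4\coth b\,\tanh nb$.

The product formula for $\cosh$ shows that $x\mapsto\log\cosh\sqrt x$ is concave for $x>-\pi^2/4$. Hence $\cosh b\cos\alpha\le\cosh\sqrt{b^2-\alpha^2}$ for $|\alpha|\le b$. It follows that $0\le\cosh b\cos(\omega/2)\le\cosh V_b(\omega)$ for all $|\omega|\le\pi$. On $[0,\cosh V]$ one has $|T_n|\le e^{nV}$ and $|T_n'|\le n^2e^{nV}$, which gives (4.3). □

**Definition 4.4.** For $n<N$, let $\mathsf P$ be the $(N-n)\times N$ matrix whose $m$th row has $p_0,\dots,p_n$ in columns $m,\dots,m+n$ and zeros elsewhere. If $E\mathsf P^*$ has rank $d$, the *window dual* of $E$ is
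$$F=(E\mathsf P^*\mathsf PE^*)^{-1}E\mathsf P^*\mathsf P.$$

This is the formula for the Sobolev dual in [2], with $\mathsf P$ in place of the $r$-fold summation matrix. It is a $V$-dual in the terminology of [5].

**Proposition 4.5.** *Let $0<b_N\le1$ with $Nb_N\to\infty$. For each large $N$, use a filter given by Theorem 4.2 for some $W\ge NV_{b_N}$. Let $E$ be a frame path and $0<\gamma<\gamma(E)$. Then the window duals $F_N$ of $E_N$ with $n=\lfloor\gamma N\rfloor$ and $b=b_N$ exist for large $N$, and*
$$\|F_N\|_{op}=\mathcal O(N^{-1/2}),\qquad\mathcal E_*(F_N)=\mathcal O(N^3e^{-\gamma Nb_N}).$$

*Proof.* Put $\tilde E=E_N\mathsf P^*$. Its $m$th column is the average of $E(t)$ under a distribution with mean $(m+n/2)/N$ and variance at most $\coth(b_N)/(4N)\to0$. The path is bounded, and it is uniformly continuous outside any neighborhood of its discontinuities. Chebyshev's inequality and convergence of Riemann sums therefore give
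$$\frac1N\tilde E\tilde E^*\longrightarrow\int_{\gamma/2}^{1-\gamma/2}E(t)E(t)^*\,dt.$$
The limit is positive definite, so $\|(\tilde E\tilde E^*)^{-1}\tilde E\|_{op}=\mathcal O(N^{-1/2})$. Since $\|\mathsf P\|_{op}\le1$, the first estimate follows.

When $\mathsf P$ is applied to any block of $y-q$, each entry of the result has modulus at most $\|P_{n,b}H\|_A$, by (3.4). Hence $\mathcal E_*(F_N)=\mathcal O(\|P_{n,b}H\|_A)$. By (3.3), (4.2) and (4.3),
$$\|P_{n,b}H\|_A\le C\sup_\omega\ n^2e^{n(V_b-b)}(1+NV_b)e^{-NV_b}\le C'N^3e^{-nb}.\qquad□$$

## 5. Signal reconstruction and the root-exponential barrier

We begin with the upper bound. The filter depends on $N$, but not on the frame or its dimension.

**Theorem 5.1.** *For each large $N$ there is an admissible filter, depending only on $N$, $L$ and $\mu$, with the following property. For every frame path $E$ and every $0<\gamma<\gamma(E)$, the frames $E_N$ have duals $F_N$ such that*
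$$\|F_N\|_{op}=\mathcal O(N^{-1/2}),\qquad\mathcal E_0(F_N)\le\mathcal E_*(F_N)=\mathcal O\big(e^{-\gamma\sqrt{2aN}}\big).$$

*Proof.* Take $b_N=\sqrt{2a/N}$ and $W=NV_{b_N}$, whose mean is $a$. Apply Proposition 4.5 with a slightly larger $\gamma$ to absorb the factor $N^3$. □

Our main result shows that no admissible filter does essentially better unless the noise gain increases. Put $C_L=17\log^{3/2}(L+1)$.

**Theorem 5.2.** *Consider the scheme (3.1) with any admissible filter, and let $E$ be any frame of $N$ vectors of norm at most one.*

(i) *Every dual frame $F$ of $E$ satisfies*
$$\mathcal E_0(F)\ge\frac\mu{4(L+1)}\exp\big(-C_LN\|F\|_{op}\big).$$

(ii) *Let the comparator have imprecision $\nu$, where $0<\nu\le\mu/(L+1)$, and let $\beta\ge N^{-1/2}$. Suppose that a map $\mathcal D:\mathcal A_L^N\to\mathbb R^d$ satisfies*
$$\|x-\mathcal D(q)\|\le\varepsilon+\beta\|\zeta\|$$
*whenever $\|x\|\le\mu$, the input $y=E^*x+\zeta$ lies in $[-\mu,\mu]^N$, and $q$ is a possible output for $y$. Then*
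$$\varepsilon\ge\frac\nu4\exp(-C_LN\beta).$$

The hypothesis in (ii) is the guarantee (3.2), now asked of an arbitrary decoder. The proof rests on the next lemma. It says that any signal can be imitated by a moderate amount of noise together with a perturbation of the state.

**Lemma 5.3.** *Let $h$ be admissible and $\beta\ge N^{-1/2}$. Every $e\in[-1,1]^N$ can be written as $e=\zeta+\mathsf H\xi$ with*
$$\|\zeta\|\le\frac1{2\beta},\qquad\|\xi\|_\infty\le e^{C_LN\beta}.$$

*Proof.* Put $\ell=\log(L+1)>1$ and $\delta=5\sqrt\ell\,\beta$. If $\delta>1$, take $\zeta=0$. Forward substitution gives $\|\xi\|_\infty\le(L+1)^N\le e^{\ell\delta N}$, which suffices. Assume from now on that $\delta\le1$.

We first separate the zeros of $H$ that lie well inside the disc. We have $H(0)=1$ and $|H|\le e^\ell$. By Jensen's formula, $H$ has $k\le\ell/(2\delta)$ zeros in $|z|<e^{-2\delta}$. Let $B=\sum B_jz^j$ be their Blaschke product, and let $G=H/B$. Then $|G|\le e^\ell$, $|G(0)|\ge1$, and $G$ has no zeros in $|z|<e^{-2\delta}$. Harnack's inequality for $\ell-\log|G|$ on that disc gives
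$$|1/G(z)|\le\exp\Big(\frac{2\ell}{e^\delta-1}\Big)\le e^{2\ell/\delta}\qquad\text{for }|z|=e^{-3\delta}.\tag{5.1}$$
On the circle of radius $r=e^{-\delta}$, each factor of $B$ has modulus at least
$$\frac{r-r^2}{1-r^3}=\frac1{1+2\cosh\delta}\ge\frac15.$$
The function $B$ is analytic in $|z|<e^{2\delta}$, and $|B(z)|=1/|B(1/\bar z)|$. Hence $|B|\le5^k\le e^{\ell/\delta}$ on $|z|=e^\delta$. Parseval's identity on that circle gives
$$\Big(\sum_{j\ge n}|B_j|^2\Big)^{1/2}\le e^{\ell/\delta-\delta n}.\tag{5.2}$$

Now fix $1\le n\le N$. On $\mathbb T$, let $g$ be the part of $\bar Bz^{n-1}$ with nonnegative frequencies, and put $c=z^{n-1}-Bg$. Both functions are analytic in the disc. We have $\|g\|_{L^2}\le1$, and $\|c\|_{L^2}$ equals the left side of (5.2). Near the origin,
$$z^{n-1}=c+H\cdot(g/G).$$
Compare the first $N$ Taylor coefficients and take real parts. The $n$th standard basis vector of $\mathbb R^N$ is then written as $\zeta^{(n)}+\mathsf H\xi^{(n)}$, where
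$$\|\zeta^{(n)}\|\le e^{\ell/\delta-\delta n},\qquad\|\xi^{(n)}\|\le e^{2\ell/\delta+3\delta N}.$$
The second bound follows from (5.1) and Parseval's identity on $|z|=e^{-3\delta}$.

Let $n_0=\lceil\ell/\delta^2\rceil\le2\ell/\delta^2$. Put the coordinates of $e$ with $n\le n_0$ directly into $\zeta$, and use the decomposition above for the others. Then
$$\|\zeta\|\le\sqrt{n_0}+\sum_{n>n_0}e^{\ell/\delta-\delta n}\le\frac{\sqrt{2\ell}+1}\delta\le\frac1{2\beta}.$$
Since $\log N\le\sqrt N\le N\beta$ and $1/\beta\le N\beta$, we also have
$$\|\xi\|\le Ne^{2\ell/\delta+3\delta N}\le e^{17\sqrt\ell\,N\beta}.\qquad□$$

*Proof of Theorem 5.2.* Let $q$, $u$ and $v$ be the sequences produced by the zero input with an exact comparator. Fix a unit vector $x_0$, and write $E^*x_0=\zeta+\mathsf H\xi$ as in Lemma 5.3. In part (i) we take $\beta=\|F\|_{op}$, which is allowed by (2.1).

(i) Put $f=F^*x_0$. Then
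$$1=\langle f,E^*x_0\rangle\le\tfrac12+\|\mathsf H^*f\|_1\,e^{C_LN\beta}.$$
Let $\eta=\mu/(L+1)$. Consider any $\chi\in\mathbb R^N$ with $|\chi_n|\le\eta$ and $|u_n+\chi_n|<1$ for all $n$. The input $y=\mathsf H\chi$ satisfies $\|y\|_\infty\le\mu$. By induction, it presents the value $q_n+u_n+\chi_n$ to the comparator at step $n$. It therefore produces the same output $q$, with state $u+\chi$.

The $\chi_n$ range independently over intervals of length at least $\eta$. Hence $\langle f,y-q\rangle=\langle\mathsf H^*f,u+\chi\rangle$ ranges over an interval of length at least $\eta\|\mathsf H^*f\|_1$. It follows that
$$\mathcal E_0(F)\ge\frac\eta2\|\mathsf H^*f\|_1\ge\frac\eta4e^{-C_LN\beta}.$$

(ii) Put $t=\nu e^{-C_LN\beta}$. The signal $x=tx_0$ with noise $-t\zeta$ gives the input $y=\mathsf H(t\xi)$. Here $\|t\xi\|_\infty\le\nu$, so $\|y\|_\infty\le\mu$. Choose the comparator errors $\tau_n=-t\xi_n$. By induction the state is $u+t\xi$, the comparator rounds $v_n$, and the output is again $q$. Applying the hypothesis to this signal and to the zero signal gives
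$$t\le\|x-\mathcal D(q)\|+\|\mathcal D(q)\|\le(\varepsilon+t/2)+\varepsilon.$$
Hence $\varepsilon\ge t/4$. □

Theorems 5.1 and 5.2 show that on every frame path the best error with noise gain $\mathcal O(N^{-1/2})$ is $\exp(-\Theta(\sqrt N))$. The dependence on larger noise gains in Theorem 5.2 cannot be improved either.

**Proposition 5.4.** *Let $E=[1,\dots,1]$ be the constant frame for $\mathbb R$. There is $c=c(\mu)>0$ such that, for all large $N$ and all $\beta\in[N^{-1/2},1]$, some admissible one-bit filter and some dual $F$ satisfy $\|F\|_{op}\le6\beta$ and $\mathcal E_0(F)\le6e^{-cN\beta/16}$.*

*Proof.* Choose $0<c<1$ with $(1-c)^{-2}\le M_0$. Put
$$k=\Big\lceil\frac{\sqrt c}{3\beta}\Big\rceil,\quad p=\frac ck,\quad z_0=1-p,\quad s_0=\frac{1+z_0}{1-z_0},\quad K(s)=\Big(\frac{s_0-s}{z_0(s_0+s)}\Big)^k.$$
Then $K(1)=1$, and $|K|\le z_0^{-2k}\le(1-c)^{-2}$ on $\operatorname{Re}s>-1$. Lemma 4.1(ii) gives an admissible one-bit filter for which $H$ has a zero of order $k$ at $z_0$.

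Let $Z_n$ count the successes in $n$ independent trials with success probability $p$. Put $w_n=\frac pk\,\mathbb P(Z_{n-1}<k)$ for $n\ge1$. This is the average of the distributions of the first $k$ success times, so $\sum w_n=1$. Also $w_n$ is $z_0^n$ times a polynomial in $n$ of degree less than $k$. Therefore $\sum_jh_jw_{n+j}=0$ for every $n\ge1$, and
$$\sum_{n\ge1}w_n(y_n-q_n)=0.$$

For large $N$ we have $Np\ge2k$ and $Np\ge cN\beta/2$. Chernoff's bound gives
$$\sum_{n>N}w_n\le\mathbb P(Z_N<k)\le e^{-cN\beta/16}\le\tfrac12.$$
Let $F$ be $(w_1,\dots,w_N)$ divided by its sum. The error bound follows from $|y_n-q_n|\le3$. The norm bound follows from $\sum w_n^2\le\max w_n\le c/k^2\le9\beta^2$. □

Time invariance cannot be dropped from Theorem 5.2. Consider the one-bit recursion $u_n=\alpha_nu_{n-1}+y_n-q_n$ with $q_n=Q(\alpha_nu_{n-1}+y_n)$, where $\alpha_n=1$ for $n\le N/2$ and $\alpha_n=2-\mu$ afterwards. For the constant frame, take $f_n$ proportional to $(\alpha_1\cdots\alpha_n)^{-1}$. The noise gain is $\mathcal O(N^{-1/2})$, while the error telescopes to $f_Nu_N$ and is exponentially small.

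## 6. Lower bounds for free-running quantizers

Both ways of passing the barrier in Section 5 require the quantizer to start together with the block. Without that synchronization the barrier holds for all duals and all quantizers, including nonlinear, time-varying and noncausal ones. The first step is a volume estimate of the kind familiar from rate-distortion theory.

**Lemma 6.1.** *Fix any quantizer. Let $w^1,\dots,w^J$ be finite real vectors with $\sum_j\mathcal E_*(w^j)^2\le1$, and put $S=\sum_j|P_{w^j}|^2$ on $\mathbb T$. For every $t\ge1$,*
$$\operatorname{mean}\ \log^+\frac{\mu\sqrt S}{3t}\ \le\ \log L+\frac1{2t^2}.$$

*Proof.* Pad the vectors with zeros to a common length $N$, and let $M>N$. Let $T$ be the matrix with $M$ columns whose rows are all the shifts of all the $w^j$ that fit. Let $\sigma_1^2\ge\dots\ge\sigma_M^2$ be the eigenvalues of $T^*T$. By hypothesis, $[-\mu,\mu]^M$ is covered by the $L^M$ sets
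$$q+\{e:\|Te\|^2\le M\},\qquad q\in\mathcal A_L^M.$$

Let $p$ be the number of $\sigma_i$ exceeding $3t/\mu$, and suppose $p\ge1$. Project onto the span of the first $p$ eigenvectors. The projected cube has volume $(2\mu)^p$ times the sum of the absolute $p\times p$ minors of a matrix with orthonormal rows. By the Cauchy–Binet formula this is at least $(2\mu)^p$. Each covering set projects to an ellipsoid of volume at most $(2\pi eM/p)^{p/2}/(\sigma_1\cdots\sigma_p)$. Comparing volumes, and using $\sqrt{2\pi e}\le6$, gives
$$\sum_{i=1}^M\log^+\frac{\mu\sigma_i}{3t}\le M\log L+\frac p2\log\frac M{pt^2}\le M\log L+\frac M{2t^2}.$$
The resulting bound is trivial if $p=0$.

Adding the $J(N-1)$ shifts that wrap around turns $T^*T$ into a circulant with eigenvalues $S(e^{2\pi il/M})$. By eigenvalue interlacing, this changes the left side by an amount bounded independently of $M$. Divide by $M$ and let $M\to\infty$. □

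The second step is Lemma A.1 of the Appendix. Every polynomial $P$ of degree at most $N$ satisfies
$$\log\|P\|_{L^\infty(\mathbb T)}\le m+\sqrt{2Nm},\qquad m=\operatorname{mean}\log^+|P|.\tag{6.1}$$

**Theorem 6.2.** *For every $L$-level quantizer, every frame $E$ of $N$ vectors of norm at most one, and every dual frame $F$,*
$$\mathcal E_*(F)\ge\frac\mu{14LN}\exp\big(-\sqrt{2N\log L}\big).$$

*Proof.* Let $\varepsilon>\mathcal E_*(F)$, and put $w=F^*x_0/\varepsilon$ for a unit vector $x_0$. Let $P=\mu P_w/(3\sqrt N)$. Lemma 6.1 with $t=\sqrt N$ gives $\operatorname{mean}\log^+|P|\le\log L+1/(2N)$. By Parseval's identity and (2.1), $\|P\|_\infty\ge\mu/(3N\varepsilon)$. Hence (6.1) yields
$$\log\frac\mu{3N\varepsilon}\le\log L+\frac32+\sqrt{2N\log L}.$$
Since $3e^{3/2}<14$, the theorem follows. □

For an analytic frame path, let $\mathcal E(N)$ be the infimum of $\mathcal E_*(F)$ over all $L$-level quantizers and all duals of $E_N$. Theorems 5.1 and 6.2 give
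$$\sqrt{2a(L,\mu)}\le\liminf_{N\to\infty}\frac{\log(1/\mathcal E(N))}{\sqrt N}\le\limsup_{N\to\infty}\frac{\log(1/\mathcal E(N))}{\sqrt N}\le\sqrt{2\log L}.$$
The difference between the outer quantities tends to zero as $L\to\infty$.

The quantity $\mathcal E_*$ is a supremum over all bounded inputs. The next theorem shows that one noiseless signal already forces a root-exponential error. Its proof uses ideas from the study of power series with restricted coefficients, in particular [4]. Related rigidity theorems for finitely valued stationary processes appear in [3].

**Theorem 6.3.** *Let $q\in\mathcal A_L^{\mathbb N}$ be a sequence that is not eventually periodic, and let $c\in\mathbb R$. Put*
$$\varepsilon_N=\inf\Big\{\limsup_{m\to\infty}\Big|c-\sum_{n=1}^Nw_nq_{m+n}\Big|\ :\ \sum_{n=1}^Nw_n=1\Big\}.$$
*Then*
$$\varepsilon_N\ge(4L)^{-3}\exp\big(-\sqrt{6N\log(4L)}\big)\qquad\text{and}\qquad\sum_N\frac{(\log^+(1/\varepsilon_N))^2}{N^2}<\infty.$$

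*Proof.* For each $M$, some word of length $M$ occurs in $q$ with two different next letters. Otherwise each letter would be determined by the preceding $M$, and $q$ would be eventually periodic. Align the two occurrences at the differing letter, subtract, and pass to a subsequence as $M\to\infty$. This gives a sequence $(g_n)_{n\in\mathbb Z}$ with $g_n=0$ for $n<0$, $|g_0|\ge2$ and $|g_n|\le2L$.

Let $w\in\mathbb R^N$ have sum $1$, and let $\varepsilon$ exceed the corresponding upper limit. Then $|\sum_nw_ng_{m+n}|\le2\varepsilon$ for every $m\in\mathbb Z$. The function $G(z)=\sum g_nz^n$ therefore satisfies
$$|G(z)|\le\frac{2L}{1-|z|},\qquad|P_w(z)G(z)|\le\frac{2\varepsilon}{1-|z|}.$$

Substitute $z=(1+2\zeta)/3$ with $|\zeta|\le1$. Then $1-|z|\ge|1-\zeta|^2/9$. Hence the analytic function
$$B(\zeta)=\frac{(1-\zeta)^2}{18L}\,G\Big(\frac{1+2\zeta}3\Big)$$
satisfies $|B|\le1$ and $|B(-1/2)|\ge1/(4L)$. The Poisson kernel at $-1/2$ is at least $1/3$. Thus $W=-\log|B|\ge0$ has mean at most $3\log(4L)$ on $\mathbb T$, and it does not depend on $w$ or $N$.

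The polynomial $P(\zeta)=\varepsilon^{-1}P_w((1+2\zeta)/3)$ has degree less than $N$. It satisfies $|P|\le e^W$ almost everywhere on $\mathbb T$, and $P(1)=1/\varepsilon$. The two conclusions now follow from Lemmas A.1 and A.2. □

To apply this, suppose that $E^*x_1=[1,\dots,1]^*$ for some $x_1$, as happens for the repetition frames. Give the constant irrational input $c$ to any ΣΔ scheme with alphabet $\mathcal A_L$ that is stable for it in the sense of [2]. The order and rule are arbitrary and may depend on $N$. Stability makes $\sum_{n\le m}(c-q_n)$ bounded, so $q$ is not eventually periodic. Every block encodes the signal $x=cx_1$. For any dual $F$, the vector $w=F^*x_1/\|x_1\|^2$ has sum $1$, and $\|x_1\|\ge1$. The upper limit of $\|x-\tilde x\|$ over the blocks is therefore at least $(4L)^{-3}\exp(-\sqrt{6N\log(4L)})$.

## 7. One scheme for every redundancy

The filters in Theorem 5.1 change with $N$. We now determine which rates remain available when the quantizer is fixed once and for all.

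**Theorem 7.1.** *Fix $0<\mu<1$, and let $\Phi:\mathbb N\to[0,\infty)$ be nondecreasing. The following are equivalent.*

(a) $\sum_N\Phi(N)^2/N^2<\infty$.

(b) *There is one admissible one-bit filter such that, for every frame path in every dimension, the frames $E_N$ have duals with $\|F_N\|_{op}=\mathcal O(N^{-1/2})$ and $\mathcal E_*(F_N)=\mathcal O(e^{-\Phi(N)})$.*

(c) *For some $L$ there is one quantizer such that, for all large $N$, some frame of $N$ vectors of norm at most one has a dual $F_N$ with $\mathcal E_*(F_N)=\mathcal O(e^{-\Phi(N)})$.*

For example, the rate $\exp(-\sqrt N/\log^\alpha N)$ is attainable exactly when $\alpha>1/2$.

*Proof.* Assume (a). Multiplying $\Phi(N)+\log N$ by a sufficiently slowly increasing factor gives a nondecreasing $k(N)$ with
$$\frac{k(N)}{\Phi(N)+\log N}\to\infty,\qquad\sum_N\frac{k(N)^2}{N^2}<\infty.$$
Put $b_N=k(N)/N$, which tends to $0$, and let $W=\sup_{N\ge N_1}NV_{b_N}$. For $2^{i-1}\le N<2^i$, the function $NV_{b_N}$ is at most $k(2^i)$ and vanishes for $|\omega|>4k(2^i)/2^i$. By Cauchy condensation, $\sum_ik(2^i)^2/2^i<\infty$. Hence $\operatorname{mean}W\le a(2,\mu)$ when $N_1$ is large.

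Use the filter that Theorem 4.2 associates with this $W$. For any frame path and $0<\gamma<\gamma(E)$, Proposition 4.5 gives the required noise gain and the error $\mathcal O(N^3e^{-\gamma k(N)})=\mathcal O(e^{-\Phi(N)})$. This proves (b), and (b) implies (c).

Assume (c), say $\mathcal E_*(F_N)\le Ce^{-\Phi(N)}$ for $N\ge N_1$. Choose unit vectors $x_N$, and put
$$w^N=\frac{e^{\Phi(N)}}{2CN}F_N^*x_N,\qquad S=\sum_{N\ge N_1}|P_{w^N}|^2.$$
Then $\sum_N\mathcal E_*(w^N)^2\le1$. By Lemma 6.1 and monotone convergence, $W=\log^+(\mu\sqrt S/3)$ is integrable. The polynomial $\mu P_{w^N}/3$ is dominated by $e^W$. By (2.1), its supremum norm is at least a constant times $N^{-3/2}e^{\Phi(N)}$. Lemma A.2 now gives (a). □

The same construction settles the corresponding question for bandlimited functions. Fix a real Schwartz function $\psi$ whose transform $\hat\psi(\xi)=\int\psi(t)e^{-i\xi t}dt$ equals $1$ on $[-\pi,\pi]$ and vanishes outside $[-2\pi,2\pi]$. Let $x$ be a real function with spectrum in $[-\pi,\pi]$ and $\|x\|_\infty\le\mu$. For $\lambda\ge2$, the sampling theorem gives $x(t)=\lambda^{-1}\sum_{n\in\mathbb Z}x(n/\lambda)\psi(t-n/\lambda)$. Quantize $y_n=x(n/\lambda)$, $n\ge1$, and define the steady-state error
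$$e(\lambda)=\sup_x\ \limsup_{t\to\infty}\Big|x(t)-\frac1\lambda\sum_{n\ge1}q_n\psi(t-n/\lambda)\Big|.$$

**Theorem 7.2.** *Let $\phi:[2,\infty)\to[0,\infty)$ be nondecreasing. A quantizer independent of $\lambda$ with $e(\lambda)=\mathcal O(e^{-\phi(\lambda)})$ exists if and only if*
$$\int_2^\infty\frac{\phi(\lambda)}{\lambda^2}\,d\lambda<\infty.$$
*When the integral converges, the quantizer can be taken to be a one-bit scheme (3.1).*

*Proof.* Suppose the integral converges. For large $t_0$, the function
$$W(\omega)=\big(2\phi(2\pi/|\omega|)+2\log(2\pi/|\omega|)-t_0\big)_+$$
has mean at most $a(2,\mu)$. The filter of Theorem 4.2 then satisfies $|H|+|H'|\le C\lambda^{-1}e^{-\phi(\lambda)}$ for $0<|\omega|\le2\pi/\lambda$.

Fix $t$ and put $w_n=\lambda^{-1}\psi(t-n/\lambda)$. Poisson summation gives $\sum_nw_ne^{-in\omega}=e^{-i\lambda t\omega}\hat\psi(-\lambda\omega)$ on $[-\pi,\pi]$. After multiplication by $e^{i\lfloor\lambda t\rfloor\omega}$, this is a function $R$ supported in $|\omega|\le2\pi/\lambda$ with $|R|+|R'|\le C\lambda$. By (3.3),
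$$\Big|\sum_{n\ge1}w_n(y_n-q_n)\Big|\le\|RH\|_A\le Ce^{-\phi(\lambda)}.$$
The omitted samples with $n\le0$ contribute $o(1)$ as $t\to\infty$. This proves sufficiency.

Conversely, suppose that $e(\lambda)=\mathcal O(e^{-\phi(\lambda)})$. We may assume that $\phi$ is unbounded. Take a constant irrational input $c$, whose output $q$ does not depend on $\lambda$. If $q$ were eventually periodic, then for all large $\lambda$ the reconstruction would tend to the rational mean of $q$. This contradicts $e(\lambda)\to0$. So Theorem 6.3 applies to $q$.

Let $P=P_{n,b}$ with $b=\pi/(2\lambda)$, and let $R_\lambda(e^{i\omega})=\hat\psi(-\lambda\omega)$ be the symbol of the sampled kernel. Split $P=PR_\lambda+P(1-R_\lambda)$. Applied to $c-q$, the first filter has an output with upper limit at most $e(\lambda)$, because $\|P\|_A=1$. The second symbol vanishes for $|\omega|\le2b$, so its $A$-norm is at most $C\lambda n^2e^{-nb}$ by (3.3) and (4.3). Hence
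$$\varepsilon_{n+1}\le e(\lambda)+C\lambda n^2e^{-n/\lambda}.$$

Let $\lambda_j$ be the least integer $\lambda\ge2$ with $\phi(\lambda)\ge j$. For $n\ge j\lambda_j$ we obtain $\varepsilon_{n+1}\le Cn^3e^{-j}$. Thus $k_n=\log^+(Cn^3/\varepsilon_{n+1})$ satisfies $k_n^2\ge\sum_{j:\,j\lambda_j\le n}j$. By Theorem 6.3,
$$\sum_j\frac1{\lambda_j}\le\sum_jj\sum_{n\ge j\lambda_j}\frac1{n^2}\le\sum_n\frac{k_n^2}{n^2}<\infty.$$
Since $\phi(\lambda)\le1+\#\{j:\lambda_j\le\lambda+1\}$, the integral converges. □

## Appendix

Here we prove the two polynomial inequalities used in Sections 6 and 7. The first is obtained by averaging harmonic measure estimates; see [16] for the potential theory involved. The Dolph–Chebyshev windows show that its constant $\sqrt2$ is best possible.

**Lemma A.1.** *Let $P$ be a polynomial of degree at most $N$, and let $m=\operatorname{mean}\log^+|P|$. Then $\log\|P\|_{L^\infty(\mathbb T)}\le m+\sqrt{2Nm}$.*

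*Proof.* After a rotation, the maximum is attained at $1$. Put $U(t)=\log^+|P(e^{it})|$ and $p(\zeta)=e^{-iN\zeta/2}P(e^{i\zeta})$. The function $p$ is entire, and $|p(\zeta)|\le Ce^{N|\operatorname{Im}\zeta|/2}$.

For $r>0$, let $\Omega_r$ be the plane with the real rays $|t|\ge r$ removed. On $\Omega_r$, the function $\operatorname{Re}\sqrt{r^2-\zeta^2}$ is harmonic, is at least $|\operatorname{Im}\zeta|$, and vanishes on the rays. Hence
$$\log|p(\zeta)|-\frac N2\operatorname{Re}\sqrt{r^2-\zeta^2}$$
is subharmonic and bounded above, with boundary values at most $U$. The map $\zeta\mapsto r/\zeta$ sends harmonic measure at $0$ to the arcsine law on $[-1,1]$. The maximum principle therefore gives
$$\log|P(1)|\le\frac{Nr}2+\int_{|t|>r}\frac{r\,U(t)}{\pi|t|\sqrt{t^2-r^2}}\,dt.$$
Average over $0<r<R$ to obtain
$$\log|P(1)|\le\frac{NR}4+\int_{\mathbb R}U(t)K_R(t)\,dt,\qquad K_R(t)=\frac{1-\sqrt{(1-R^2/t^2)_+}}{\pi R}.$$

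The kernel $K_R$ is an even probability density, nonincreasing in $|t|$, with maximum $1/(\pi R)$. Its level sets are intervals, and an interval of length $l$ contains at most $1+l/(2\pi)$ points of any translate of $2\pi\mathbb Z$. Consequently
$$\sum_{j\in\mathbb Z}K_R(t+2\pi j)\le\frac1{\pi R}+\frac1{2\pi}.$$
Since $U$ is periodic with mean $m$, we get $\log|P(1)|\le NR/4+2m/R+m$. Take the infimum over $R$. □

**Lemma A.2.** *Let $W\ge0$ be integrable on $\mathbb T$. Let $k(N)$ be the maximum of $\log\|P\|_{L^\infty(\mathbb T)}$ over polynomials of degree at most $N$ with $|P|\le e^W$ almost everywhere. Then $\sum_Nk(N)^2/N^2<\infty$.*

*Proof.* The maximum exists by Lemma A.1 and compactness. The function $k$ is nonnegative and nondecreasing, and we may assume it is unbounded. Let $s(t)$ be the normalized measure of $\{W>t\}$.

Let $P$ be extremal, and write $k=k(N)$ and $s=s(k/2)$. The function $\log^+|e^{-k/2}P|$ is at most $k/2$ and vanishes almost everywhere on $\{W\le k/2\}$. Its mean is therefore at most $ks/2$. Lemma A.1 gives
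$$\frac k2\le\frac{ks}2+\sqrt{Nks}.$$
For large $k$ we have $s\le1/2$, and so $s\ge k/(16N)$.

Let $N_j$ be the least $N\ge1$ with $k(N)\ge j$. For large $j$, the last inequality gives $j/N_j\le16\,s(j/2)$. Since $W$ is integrable, $\sum_jj/N_j<\infty$. Finally,
$$\sum_N\frac{k(N)^2}{N^2}\le C\sum_N\frac1{N^2}\Big(1+\sum_{j\le k(N)}j\Big)\le C'\Big(1+\sum_j\frac j{N_j}\Big)<\infty.\qquad□$$
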